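# Limits of Fixed-Coefficient Splitting Methods for "Strongly + Weakly" Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for splitting methods with nonconvex terms usually assume either that the convexity moduli have a nonnegative sum, or that all terms but one have Lipschitz gradients. We prove that, for classes defined by curvature bounds, there is no third possibility. We allow every iteration built from single-valued proximal steps, gradients of the smooth terms, and linear combinations with fixed scalar coefficients. The memory and the number of evaluations per iteration are arbitrary but finite. Some such iteration stays bounded and converges, from every initial state, on all solvable and qualified problems with a convex objective if and only if one of the two assumptions holds.

For a subclass of schemes that we call consistent, tuning to the instance does not help either. Given $0\le\beta<\omega$, we construct two planar problems in which $f$ is $\beta$-strongly convex, $g$ is $\omega$-weakly convex, and $f+g$ is strongly convex. On each of them, every consistent scheme fails from a nonempty open set of initial states. The first problem is explicit, and the iterates escape to infinity. In the second, both gradients are locally Hölder continuous with every exponent below one, and the iterates oscillate near the minimizer. The Douglas–Rachford and Peaceman–Rachford methods are consistent for every step size below $1/\omega$.

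**Key words.** Douglas–Rachford splitting method, weakly convex function, operator splitting, impossibility theorem, divergence

**AMS subject classifications.** 47H05, 65K10, 90C25, 90C26

## 1. Introduction

Our starting point is the problem

$$\min_{x\in\mathbb R^n} f(x)+g(x),\tag{1.1}$$

where $f$ and $g$ are proper and lower semicontinuous, and $f-\frac\beta2\|\cdot\|^2$ and $g+\frac\omega2\|\cdot\|^2$ are convex for some $\beta\ge0$ and $\omega>0$. Neither function need be differentiable. The Douglas–Rachford splitting method (DRSM) for (1.1) is

$$y_g=\operatorname{prox}_{\lambda g}(z_k),\qquad y_f=\operatorname{prox}_{\lambda f}(2y_g-z_k),\qquad z_{k+1}=z_k+2\alpha(y_f-y_g).\tag{1.2}$$

The choice $\alpha=1$ gives the Peaceman–Rachford method. Guo, Han, and Yuan [7] proved convergence when $\beta>\omega$, $0<\alpha<1$, and $0<\lambda<(1-\alpha)(\beta-\omega)/(\beta\omega)$.

They observed that their objective is strongly convex, but that a splitting method sees only the separate terms. This raises a basic question: does splitting work because $f+g$ is convex, or because $\beta$ dominates $\omega$? The two conditions are quite different. The moduli are worst cases over all points and directions, and $f$ may be most curved exactly where $g$ is concave.

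Subsequent work largely follows two lines. In the first, the moduli compensate each other. Dao and Phan [5] reach $\beta=\omega$ by changing the coefficients in (1.2), and Evens et al. [6] develop compensation conditions for semimonotone operators. In the second, one of the two terms has a Lipschitz gradient [8, 16]. Both alternatives reappear for sums of many terms in [1]. One might hope that inertia, proximal anchoring, extragradient steps, or a fixed number of inner iterations would remove the need for either.

We show that none of these devices can do so. Our results are the following.

1. For $m$ terms with prescribed curvature bounds, a fixed-coefficient scheme solves all problems with a convex objective, in the sense of Definition 2.3, if and only if the lower bounds have a nonnegative sum or at most one upper bound is infinite (Theorem 4.2). For (1.1), the exact condition is $\beta\ge\omega$.
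2. If $\beta<\omega$, one explicit planar problem with a strongly convex objective defeats all consistent schemes at once (Definition 3.1 and Theorem 4.3). These include (1.2) for all $\alpha>0$ and $0<\lambda<1/\omega$.
3. Consistent schemes also fail on one problem with continuously differentiable terms, while all proximal points stay close to the minimizer (Theorem 5.1).

The first two results come from a simple mechanism. On an unbounded linear problem, the primal variables of a splitting method drift. On an infeasible problem, the multipliers drift, at most linearly if the method is stable. We build a well-posed convex problem that looks unbounded in one coordinate and infeasible in the other. To discover that it is feasible, the method needs multipliers of the order of the squared primal distance, and linear growth never catches up. Any positive deficit $\omega-\beta$ leaves room for this construction.

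Section 2 defines the problems and schemes, and section 3 reduces them to a normal form. Sections 4 and 5 contain the negative results. Section 6 shows that a stopping test restores convergence, and section 7 concludes.

## 2. Preliminaries

We write $\iota_S$ for the indicator function of $S$, $\mathbf 1$ for the vector of ones, and $r_+=\max\{r,0\}$. The letter $K$ denotes positive constants that may change from line to line.

**Definition 2.1.** For $\sigma\in\mathbb R$ and $\sigma\le M\le+\infty$, let $\mathcal F(\sigma,M)$ consist of the proper lower semicontinuous functions $f$ for which $f-\frac\sigma2\|\cdot\|^2$ is convex. If $M<+\infty$, we also require $f$ to be finite and $\frac M2\|\cdot\|^2-f$ to be convex. Members of $\mathcal F(-\rho,+\infty)$ are called $\rho$-weakly convex.

Fix $m\ge2$ and bounds $(\sigma_i,M_i)$, $i=1,\dots,m$. The class $\mathcal P$ consists of all tuples $f_i\in\mathcal F(\sigma_i,M_i)$, on any $\mathbb R^n$, such that

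$$\bigcap_{i=1}^m\operatorname{ri}(\operatorname{dom}f_i)\ne\emptyset\tag{2.1}$$

and $F:=f_1+\dots+f_m$ is convex and has a minimizer.

For $f\in\mathcal F(\sigma,M)$, the subdifferential is $\partial f=\partial(f-\frac\sigma2\|\cdot\|^2)+\sigma I$. If $\lambda>0$ and $1+\lambda\sigma>0$, then $f+\frac1{2\lambda}\|\cdot-v\|^2$ is strongly convex. Its unique minimizer is characterized by

$$y=\operatorname{prox}_{\lambda f}(v)\iff (v-y)/\lambda\in\partial f(y).\tag{2.2}$$

If $M<+\infty$, then $\nabla f$ is Lipschitz continuous with constant $\max\{|\sigma|,|M|\}$.

**Definition 2.2.** A *fixed-coefficient scheme* has a state $z_k\in(\mathbb R^n)^d$ and makes $q$ calls per iteration:

$$v=Az_k+By,\qquad y_j=O_j(v_j)\quad(j=1,\dots,q),\qquad z_{k+1}=Cz_k+Dy.\tag{2.3}$$

The real matrices $A,B,C,D$ act blockwise, and $B$ is strictly lower triangular. Each call $j$ is assigned an index $i(j)$. The operator $O_j$ is either $\operatorname{prox}_{\lambda_jf_{i(j)}}$, with $\lambda_j>0$ and $1+\lambda_j\sigma_{i(j)}>0$, or, if $M_{i(j)}<+\infty$, the gradient $\nabla f_{i(j)}$. The *estimate* $\hat y_k$ is a fixed linear combination of the blocks of $z_k$ and $y$.

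This is the model of [14, 10], without their restrictions on the memory and the number of calls. It contains the DRSM, consensus ADMM, three-operator splitting, and their inertial and anchored variants with constant parameters. By grouping steps, it also contains periodic parameter schedules and inner loops of fixed length.

**Definition 2.3.** A scheme *solves* $\mathcal P$ if, for every problem in $\mathcal P$ and every $z_0$, the states are bounded and the estimates converge to a minimizer of $F$.

We use two classical results.

**Lemma 2.1** ([9, 3]). *Let $f,g$ be proper, lower semicontinuous, and convex on $\mathbb R^n$, and suppose that $\partial f+\partial g$ has a zero. For $\alpha=\frac12$ and $\lambda>0$, the sequence $z_k$ in (1.2) converges, and $y_f,y_g$ converge to the same minimizer of $f+g$.*

**Lemma 2.2** ([13]). *Let $F$ be proper, lower semicontinuous, and convex on $\mathbb R^n$, with a minimizer, and let $\gamma>0$. If $\sum_\nu\|x_{\nu+1}-\operatorname{prox}_{\gamma F}(x_\nu)\|<\infty$, then $x_\nu$ converges to a minimizer.*

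## 3. Reduction of the schemes

The negative results concern the case

$$M_1=M_2=+\infty,\qquad \rho:=-\tfrac12(\sigma_1+\dots+\sigma_m)>0.\tag{3.1}$$

For (1.1), this means $\rho=(\omega-\beta)/2>0$. Given $\rho$-weakly convex functions $h_1,h_2$, put

$$f_i=h_i+\frac{\sigma_i+\rho}2\|\cdot\|^2\quad(i=1,2),\qquad f_i=\frac{\sigma_i}2\|\cdot\|^2\quad(i\ge3).\tag{3.2}$$

Then $f_i\in\mathcal F(\sigma_i,M_i)$ and $F=h_1+h_2$.

**Lemma 3.1.** *On the problems (3.2), every scheme has the same states and estimates as a scheme whose only calls are $\operatorname{prox}_{\lambda_jh_{i(j)}}$, with $i(j)\in\{1,2\}$ and $0<\lambda_j<1/\rho$.*

*Proof.* A call to $f_i$ with $i\ge3$ is multiplication by a fixed scalar, so it can be absorbed into the coefficients. For $i=1,2$, let $\tau=1+\lambda\sigma_i+\lambda\rho>\lambda\rho$. Then $\operatorname{prox}_{\lambda f_i}(v)=\operatorname{prox}_{(\lambda/\tau)h_i}(v/\tau)$. ∎

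We call this the *reduced scheme* and keep the notation (2.3) for it. Put

$$u_j=(v_j-y_j)/\lambda_j\in\partial h_{i(j)}(y_j),\qquad \Lambda=\operatorname{diag}(\lambda_j).$$

Let $s_j=1$ if $i(j)=1$, and $s_j=-1$ if $i(j)=2$. Each Cartesian coordinate of an orbit satisfies the same linear relations, which can be written in two ways:

$$y=(I-B)^{-1}(Az_k-\Lambda u),\qquad z_{k+1}=Tz_k+Eu,\tag{3.3}$$

$$u=\Lambda^{-1}\big(Az_k-(I-B)y\big),\qquad z_{k+1}=Cz_k+Dy.\tag{3.4}$$

Here $T=C+D(I-B)^{-1}A$ and $E=-D(I-B)^{-1}\Lambda$. Thus $T$ is the iteration matrix for $h_1=h_2=0$, and $C$ is the iteration matrix for $h_1=h_2=\iota_{\{0\}}$.

The next notion is needed only for Theorems 4.3 and 5.1.

**Definition 3.1.** A scheme is *consistent* if its reduced scheme has the following properties.

(i) The limits $P=\lim T^k$ and $Q=\lim C^k$ exist.

(ii) There are linear functionals $X=X\circ P$ and $\Pi=\Pi\circ Q$ on $\mathbb R^d$ such that:

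- if $z=Pz$ and $u=0$ in (3.3), then all $y_j$ and the estimate equal $X(z)$;
- if $z=Qz$ and $y=0$ in (3.4), then $u_j=s_j\Pi(z)$ for all $j$.

(iii) The numbers $a:=-X(E\mathbf 1)$ and $b:=-\Pi(Ds)$ are positive.

The functionals $X$ and $\Pi$ are the primal variable and the multiplier carried by the state. Properties (i) and (ii) give

$$X(z_{k+1})=X(z_k)+X(Eu),\qquad \Pi(z_{k+1})=\Pi(z_k)+\Pi(Dy).\tag{3.5}$$

Moreover, $T$ and $C$ have spectral radius less than one on the ranges of $I-P$ and $I-Q$, respectively.

**Proposition 3.1.** *Suppose that, for all convex $h_1,h_2$ on $\mathbb R$ for which (3.2) belongs to $\mathcal P$, and for every $z_0$, the states converge and the estimates converge to a minimizer. Suppose also that, in the limit, all $y_j$ equal this minimizer and $s_ju_j$ is independent of $j$. Then the scheme is consistent. The second assumption is automatic if $h_1$ and $h_2$ are each called once per iteration.*

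*Proof.* The pairs $(0,0)$ and $(\iota_{\{0\}},\iota_{\{0\}})$ give (i) and (ii).

Run the scheme on $h_1(x)=h_2(x)=-x$. Then $u=-\mathbf 1$ and $(I-P)z_k$ is bounded, so $y_j=ak+O(1)$. If $a\le0$, all $y_j$ stay below some $R$. By (2.2), the same sequence is an orbit for $h_1(x)=h_2(x)=-x+(x-R)_+^2$. The minimizer of that problem is $R+\frac12$, a contradiction.

Next take $h_1=\iota_{\{-1\}}$ and $h_2=\iota_{\{1\}}$. Then $y=-s$ and $s_ju_j=bk+O(1)$. If $b\le0$, all $s_ju_j$ stay below some $R$. The same sequence is then an orbit for

$$h_1(x)=(R+1)x+\tfrac12x^2+\iota_{[-1,\infty)}(x),\qquad h_2(x)=h_1(-x).$$

The minimizer is $0$, whereas $y_j=\pm1$. This proves (iii).

For the last assertion, label the two calls by their functions and consider a limit state, which is a fixed point. It is also fixed for $h_i(x)=u_ix+\frac{K_i}2(x-y_i)^2$, with any $K_1,K_2>0$. Its estimate must therefore satisfy

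$$u_1+u_2+K_1(\hat y-y_1)+K_2(\hat y-y_2)=0$$

for all such $K_1,K_2$. Hence $y_1=y_2=\hat y$ and $u_1=-u_2$. ∎

*Remark 3.1.* The DRSM, with estimate $y_g$, is consistent for all $\alpha>0$ and $0<\lambda<1/\omega$. Indeed, with $c=(\beta+\omega)/2$ we have

$$z_k=(1-\lambda c)y_g+\lambda u_g,\qquad (1+\lambda c)(y_g-y_f)=\lambda(u_f+u_g).$$

Hence $T=C=1$, $X(z)=z/(1-\lambda c)$, and $\Pi(z)=-z/\lambda$. This gives $a=4\alpha\lambda/(1-\lambda^2c^2)$ and $b=4\alpha/\lambda$. Reversing the order of the two proximal steps gives the same $a$ and $b$.

## 4. Divergence analysis

### 4.1. A problem on a strip

Write points of $\mathbb R^2$ as $(x,t)$, and use superscripts $x,t$ for the two coordinates of states and calls. For $R\ge0$, let $w(x)=(|x|-R)_+$ and define

$$h_1(x,t)=-x+\frac{t^2}2+\frac\rho2\,w(x)^2\,\frac{1+t}{5-t}+\iota_{[-1,1]}(t),\qquad h_2(x,t)=h_1(x,-t).\tag{4.1}$$

Both functions are understood to be $+\infty$ outside the strip $|t|\le1$.

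**Lemma 4.1.** *The functions (4.1) are $\rho$-weakly convex. Their sum $F$ is convex and coercive, with unique minimizer $(R+5/\rho,0)$. If $R=0$, then $F$ is strongly convex. In particular, (3.2) belongs to $\mathcal P$.*

*Proof.* The square of a nonnegative convex function divided by a positive concave function is convex. On the strip,

$$h_1+\frac\rho2x^2=-x+\frac{t^2}2+\frac{3\rho\,w^2}{5-t}+\frac\rho2(x^2-w^2).$$

The function $x^2-w^2$ is convex, because its derivative is twice the projection of $x$ onto $[-R,R]$. This proves weak convexity.

Next let $\psi(t)=28/(3+t^2)-1$. On $[-1,1]$ it is positive, and $\psi''(t)=168(t^2-1)/(3+t^2)^3\le0$. On the strip,

$$F=-2x+t^2+\rho w^2\,\frac{5+t^2}{25-t^2}=-2x+t^2+\frac\rho{14}w^2+\frac{15\rho}{14}\,\frac{w^2}{\psi(t)}.$$

The last expression gives convexity, coercivity, and strong convexity for $R=0$. For each $x$, the middle expression is smallest exactly at $t=0$, where it equals $-2x+\rho w^2/5$. This identifies the minimizer. Finally, (2.1) holds because both domains equal the strip. ∎

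The term containing $w$ vanishes on the lower edge of the strip for $h_1$, and on the upper edge for $h_2$. The next lemma says when a proximal step cannot detect this term.

**Lemma 4.2.** *Let $0<\lambda<1/\rho$, $v\in\mathbb R^2$, and $x=v^x+\lambda$. Suppose that*

$$|x|\le R\qquad\text{or}\qquad \lambda\rho\,w(x)^2\ge12\,(|v^t|+1+\lambda).\tag{4.2}$$

*Then the first coordinate of $\operatorname{prox}_{\lambda h_i}(v)$ is $x$, for $i=1,2$.*

*Proof.* By symmetry, take $i=1$. If $|x|\le R$, the term containing $w$ has zero gradient at $(x,t)$ for every $t\in[-1,1]$. Thus (2.2) holds when $t$ is the projection of $v^t/(1+\lambda)$ onto $[-1,1]$.

In the other case, note that

$$\partial h_1(x,-1)=\{-1\}\times\Big(-\infty,\ \frac\rho{12}w(x)^2-1\Big].$$

By (4.2), this set contains $(v-(x,-1))/\lambda$. Hence the proximal point is $(x,-1)$. ∎

### 4.2. Arbitrary schemes

**Theorem 4.1.** *Assume (3.1), and consider any reduced scheme with $\sup_k\|C^k\|<\infty$. For every sufficiently large $R$, there is an initial state for which the estimates on (4.1) behave as follows: either $|\hat y_k^x|\to\infty$, or $\hat y_k^x$ is a constant smaller than $R$. In particular, the minimizer is not a cluster point of the estimates.*

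*Proof.* We first find a polynomial solution of

$$Z(k+1)=TZ(k)-E\mathbf 1,\tag{4.3}$$

which is (3.3) with $u=-\mathbf 1$. Decompose $\mathbb R^d$ into two $T$-invariant subspaces, such that $T-I$ is nilpotent on the first and invertible on the second. Write $-E\mathbf 1=e_0+e_1$ accordingly. Then

$$Z(k)=-(T-I)^{-1}e_1+\sum_{l=1}^d\binom kl(T-I)^{l-1}e_0$$

solves (4.3), with the inverse taken on the second subspace.

The corresponding outputs $Y_j(k)$ in (3.3) and the estimate $\hat Y(k)$ are polynomials that do not depend on $R$. Let $R$ exceed the absolute values of those that are constant. There are $\gamma>0$ and $k_1$ such that every nonconstant $Y_j$ satisfies

$$w(Y_j(k))\ge\gamma k\qquad(k\ge k_1).$$

Now run the scheme on (4.1) from $z_0^x=Z(k_0)$ and $z_0^t=0$, where $k_0\ge k_1$ is to be chosen. Every proximal point lies in the strip, so $|y_j^t|\le1$. Since the powers of $C$ are bounded, (2.3) gives, at iteration $k$,

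$$|v_j^t|\le K(1+k),\tag{4.4}$$

with $K$ independent of $k_0$. Choose $k_0$ so large that

$$\lambda_j\rho\gamma^2(k+k_0)^2\ge12\big(K(1+k)+1+\lambda_j\big)\qquad\text{for all }j\text{ and }k\ge0.$$

We claim that $z_k^x=Z(k+k_0)$, and that $y_j^x=Y_j(k+k_0)$ at iteration $k$. Proceed by induction through the calls, in the order in which they are made. If the claim holds before call $j$ of iteration $k$, then $v_j^x+\lambda_j=Y_j(k+k_0)$. The first alternative in (4.2) holds if $Y_j$ is constant, and the second holds otherwise. Lemma 4.2 gives $y_j^x=Y_j(k+k_0)$, that is, $u_j^x=-1$. After the last call, (3.3) and (4.3) give the claim for $z_{k+1}^x$.

Consequently $\hat y_k^x=\hat Y(k+k_0)$, which proves the theorem. ∎

We can now prove the main result.

**Theorem 4.2.** *Some fixed-coefficient scheme solves $\mathcal P$ if and only if at least one of the following holds:*

(a) $\sigma_1+\dots+\sigma_m\ge0$;

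(b) *at most one of $M_1,\dots,M_m$ is infinite.*

*If both conditions fail, every scheme already fails on a problem of dimension at most two whose objective is convex and coercive and has a unique minimizer.*

*Proof.* Suppose that both conditions fail. After relabeling, (3.1) holds. If the powers of the matrix $C$ of the reduced scheme are unbounded, some orbit is unbounded for the problem with $h_1=h_2=\iota_{\{0\}}$ on $\mathbb R$. This problem belongs to $\mathcal P$. Otherwise Theorem 4.1 applies.

Sufficiency follows from known methods. Under (a), let $c_i=\sigma_i-\frac1m\sum_l\sigma_l$. The functions $\tilde f_i=f_i-\frac{c_i}2\|\cdot\|^2$ are convex and sum to $F$. For small $\gamma>0$,

$$\operatorname{prox}_{\gamma\tilde f_i}(v)=\operatorname{prox}_{\frac{\gamma}{1-\gamma c_i}f_i}\Big(\frac v{1-\gamma c_i}\Big)$$

is an admissible call. Apply the DRSM with $\alpha=\frac12$ and step $\gamma$ on $(\mathbb R^n)^m$, to $\sum_i\tilde f_i(x_i)$ and the indicator function of the diagonal. Projection onto the diagonal is averaging, so this is a fixed-coefficient scheme. By (2.1), the sum rule, and Lemma 2.1, it solves $\mathcal P$.

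Under (b), we may assume that $G=f_2+\dots+f_m$ has an $\ell$-Lipschitz gradient, where $\ell$ depends only on the bounds. Choose $\lambda>0$ with $\lambda\ell<1$ and $1+\lambda\sigma_1>0$, and use Tseng's method [17]:

$$y=\operatorname{prox}_{\lambda f_1}(z_k-\lambda\nabla G(z_k)),\qquad z_{k+1}=y-\lambda(\nabla G(y)-\nabla G(z_k)).$$

Then $z_k-z_{k+1}\in\lambda\partial F(y)$. As in [15], only monotonicity of $\partial F$ is needed. For any minimizer $x^*$,

$$\begin{aligned}\|z_{k+1}-x^*\|^2-\|z_k-x^*\|^2&=\|z_{k+1}-y\|^2-\|z_k-y\|^2-2\langle z_k-z_{k+1},y-x^*\rangle\\&\le-(1-\lambda^2\ell^2)\|z_k-y\|^2.\end{aligned}$$

Hence $z_k$ is bounded, and both $z_k-y$ and $z_k-z_{k+1}$ tend to zero. Since $\partial F$ has a closed graph, all cluster points are minimizers. Fejér monotonicity then gives convergence. ∎

The same boundary governs the search for stationary points.

**Corollary 4.1.** *In Definition 2.1, replace convexity of $F$ by coercivity. In Definition 2.3, ask only for bounded states and for $0\in\partial F(\bar y)$ at every cluster point $\bar y$ of the estimates. Then a scheme with these properties exists if and only if (a) or (b) holds.*

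*Proof.* Both counterexamples above are coercive, and their only stationary point is the minimizer. Bounded states give bounded estimates, so necessity follows. Under (a), $F$ is automatically convex and Theorem 4.2 applies.

Under (b), use $z_{k+1}=\operatorname{prox}_{\lambda f_1}(z_k-\lambda\nabla G(z_k))$ with the same $\lambda$ as above. Each step decreases $F$ by at least $\frac{1-\lambda\ell}{2\lambda}\|z_{k+1}-z_k\|^2$. The sequence is therefore bounded and its increments vanish. Its cluster points are fixed points of the continuous iteration map, and hence are stationary. ∎

### 4.3. One problem for all consistent schemes

In Theorem 4.1, the number $R$ depends on the scheme. For consistent schemes, this dependence disappears.

**Theorem 4.3.** *Assume (3.1), and take $R=0$ in (4.1), so that $F$ is strongly convex. For every consistent scheme, there is a nonempty open set of initial states from which*

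$$\hat y_k^x=ak+O(1)\to+\infty.$$

*Proof.* Consider initial states with

$$\|(I-P)z_0^x\|+\|z_0^t\|<1,\qquad X(z_0^x)>X_0.$$

They form an open set, which is nonempty because $X=X\circ P\ne0$. Let $Z$ solve (4.3) with $Z(0)=z_0^x$. By (3.5), $X(Z(k))=X(z_0^x)+ak$, while $(I-P)Z(k)$ is uniformly bounded. Hence the outputs $Y_j(k)$ and the estimate $\hat Y(k)$ all differ from $X(z_0^x)+ak$ by at most a constant independent of $X_0$.

The bound (4.4) also holds with a constant independent of $X_0$. For large $X_0$, the second alternative in (4.2) therefore holds with $x=Y_j(k)$ at every call. The induction in the proof of Theorem 4.1 gives $\hat y_k^x=\hat Y(k)$. ∎

*Remark 4.1.* For the DRSM, this argument also covers variable parameters. Let any rule, possibly adaptive, choose $\alpha_k$ in a compact subset of $(0,\infty)$ and $\lambda_k$ in a compact subset of $(0,1/\omega)$. Then $|z_{k+1}^t-z_k^t|\le4\alpha_k$. As long as $u_f^x=u_g^x=-1$ and $z_k^x\ge0$, Remark 3.1 gives $y_f^x\ge y_g^x\ge z_k^x$ and $z_{k+1}^x\ge z_k^x+2\alpha_k\lambda_k$. The same induction shows that $z_k^x\to+\infty$ whenever $|z_0^t|<1$ and $z_0^x$ is large.

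## 5. Nonconvergence near the minimizer

The strip problem uses constraints and unbounded subgradients. We now show that neither is responsible for the failure of consistent schemes.

**Theorem 5.1.** *Assume (3.1). There are $\rho$-weakly convex functions $h_1,h_2\in C^1(\mathbb R^2)$ with the following properties.*

(i) *They are $C^\infty$ away from the origin, and their gradients are locally Hölder continuous with every exponent less than one.*

(ii) *Their sum is strongly convex and is minimized at the origin.*

(iii) *For every consistent scheme and every neighborhood $U$ of the origin, there is a nonempty open set of initial states from which all proximal points of the reduced scheme stay in $U$, but the estimates do not converge.*

### 5.1. An oscillating model

Let $\varphi(x)=\frac12x^2+2\cos x-2$. Then $\varphi'(x)=x-2\sin x$ and $-1\le\varphi''\le3$. For $0<\varepsilon\le\min\{\frac14,\rho\}$, define

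$$H_1^\varepsilon(x,t)=\tfrac12(t/\varepsilon-x)^2+\varepsilon\varphi(x),\qquad H_2^\varepsilon(x,t)=\tfrac12(t/\varepsilon+x)^2+\varepsilon\varphi(x).$$

These functions and their gradients vanish at the origin, and

$$\nabla^2H_i^\varepsilon\succeq-\varepsilon I,\qquad \nabla^2(H_1^\varepsilon+H_2^\varepsilon)\succeq\tfrac32I,\qquad \|\nabla^2H_i^\varepsilon\|\le2\varepsilon^{-2}.\tag{5.1}$$

**Lemma 5.1.** *Fix a consistent scheme. For every sufficiently small $\varepsilon$, there is a nonempty open set of initial states from which, on $(H_1^\varepsilon,H_2^\varepsilon)$, the estimates do not converge and every proximal point satisfies $\varepsilon^3<\|y_j\|<1/\varepsilon$.*

*Proof.* All constants below depend only on the scheme. A superscript $+$ denotes the next iteration. Choose norms in which $T$ and $C$ contract the ranges of $I-P$ and $I-Q$ by a factor $\kappa<1$. Using these norms for $\eta$, put

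$$\zeta=(X,\Pi):=(X(z^x),\Pi(z^t)),\qquad N=\|\zeta\|,$$

$$\eta=\|(I-P)z^x\|+\|(I-Q)z^t\|,\qquad e=\|u^x\|+\|y^t\|.$$

*Step 1: reduction to a planar recursion.* Apply (3.3) to the first coordinate and (3.4) to the second. Consistency gives

$$|y_j^x-X|+|\hat y^x-X|+|u_j^t-s_j\Pi|\le K(\eta+e),\qquad \eta^+\le\kappa\eta+Ke.\tag{5.2}$$

The relation $u_j=\nabla H^\varepsilon_{i(j)}(y_j)$ is equivalent to

$$y_j^t=\varepsilon s_jy_j^x+\varepsilon^2u_j^t,\qquad u_j^x=\varepsilon\big(\varphi'(y_j^x)-s_ju_j^t\big).\tag{5.3}$$

Thus $e\le K\varepsilon(N+\eta+e)$, and so $e\le K\varepsilon(N+\eta)$ for small $\varepsilon$.

Suppose that $\eta\le\sqrt\varepsilon N$. Substituting (5.2) and (5.3) into (3.5) yields

$$\zeta^+=\zeta+\varepsilon\Gamma(\zeta)+O(\varepsilon^{3/2}N),\qquad \Gamma(X,\Pi)=\big(a(\Pi-\varphi'(X)),\,-bX\big).\tag{5.4}$$

In particular, $\|\zeta^+-\zeta\|\le K\varepsilon N$. For small $\varepsilon$ it follows that

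$$\eta^+\le(\kappa\sqrt\varepsilon+K\varepsilon)N\le\sqrt\varepsilon N^+.$$

We take initial states with $1<N<2$ and $\eta<\sqrt\varepsilon N$. They form a nonempty open set, and (5.4) holds along their entire orbits.

*Step 2: trapping.* Define

$$\Gamma_0=\begin{pmatrix}a&a\\-b&0\end{pmatrix},\qquad \Gamma_\infty=\begin{pmatrix}-a&a\\-b&0\end{pmatrix}.$$

Then $\Gamma(\zeta)=\Gamma_0\zeta+O(N^3)$ and $\Gamma(\zeta)=\Gamma_\infty\zeta+O(1)$. Both matrices have determinant $ab>0$. The eigenvalues of $\Gamma_0$ therefore have positive real parts, and those of $\Gamma_\infty$ have negative real parts. By Lyapunov's theorem, there are two inner products and positive numbers $\gamma,N_-,N_+$, independent of $\varepsilon$, such that

$$\langle\zeta,\Gamma(\zeta)\rangle_0\ge\gamma N^2\quad(N\le N_-),\qquad \langle\zeta,\Gamma(\zeta)\rangle_\infty\le-\gamma N^2\quad(N\ge N_+).$$

By (5.4), for small $\varepsilon$ the first norm of $\zeta$ does not decrease when $N\le N_-$, and the second does not increase when $N\ge N_+$. Also $N/2\le N^+\le2N$. Since the norms are equivalent,

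$$1/K\le N_k\le K\qquad\text{for all }k.\tag{5.5}$$

Now (5.2) and (5.3) give $\|y_j\|\le K$ and

$$N/2\le|y_j^x|+|u_j^t|\le3\varepsilon^{-2}\|y_j\|.$$

For small $\varepsilon$, these imply the stated bounds on $y_j$.

*Step 3: nonconvergence.* Suppose that $\hat y_k^x\to\bar x$. By (5.2), $X_k=\bar x+O(\sqrt\varepsilon)$ for all large $k$. Average the second component of (5.4) over $k$. Since $\Pi_k$ is bounded, we obtain $\bar x=O(\sqrt\varepsilon)$.

By (5.5), $|\Pi_k|\ge1/(2K)$ for large $k$. The increments of $\Pi_k$ are $O(\varepsilon)$, so its sign is eventually constant. Then

$$X_{k+1}-X_k=\varepsilon\big(a\Pi_k+O(\sqrt\varepsilon)\big)$$

has a constant sign and is bounded away from zero. This contradicts (5.5). ∎

### 5.2. Proof of Theorem 5.1

We place rescaled copies of the model on annuli shrinking to the origin. Let $\varepsilon_\nu=2^{-\nu}\varepsilon_0$, where $\varepsilon_0$ will depend only on $\rho$. Define $r_0=1$ and

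$$r_{\nu+1}/\varepsilon_{\nu+1}=\varepsilon_\nu^3r_\nu\exp(-\varepsilon_{\nu+1}^{-3}).$$

For $\xi\in\mathbb R^2$, put

$$H_{i,\nu}(\xi)=r_\nu^2H_i^{\varepsilon_\nu}(\xi/r_\nu),\qquad U_\nu=\{\xi:\varepsilon_\nu^3r_\nu\le\|\xi\|\le r_\nu/\varepsilon_\nu\}.$$

The rescaled functions still satisfy (5.1), with $\varepsilon=\varepsilon_\nu$.

Set $h_i=H_{i,\nu}$ on $U_\nu$, $h_i=H_{i,0}$ for $\|\xi\|\ge1/\varepsilon_0$, and $h_i(0)=0$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Between $U_{\nu+1}$ and $U_\nu$, set

$$h_i=\chi H_{i,\nu}+(1-\chi)H_{i,\nu+1},\qquad \chi(\xi)=\theta\Big(\varepsilon_{\nu+1}^3\log\frac{\varepsilon_{\nu+1}\|\xi\|}{r_{\nu+1}}\Big).$$

The resulting functions are smooth away from the origin. With $\Delta=H_{i,\nu}-H_{i,\nu+1}$ and an absolute constant $K$,

$$\|\nabla\chi\|\le\frac{K\varepsilon_{\nu+1}^3}{\|\xi\|},\quad \|\nabla^2\chi\|\le\frac{K\varepsilon_{\nu+1}^3}{\|\xi\|^2},\quad |\Delta|\le\frac{2\|\xi\|^2}{\varepsilon_{\nu+1}^2},\quad \|\nabla\Delta\|\le\frac{4\|\xi\|}{\varepsilon_{\nu+1}^2}.$$

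The product rule gives

$$\big\|\nabla^2h_i-\chi\nabla^2H_{i,\nu}-(1-\chi)\nabla^2H_{i,\nu+1}\big\|\le K\varepsilon_{\nu+1}.$$

By (5.1), a small enough $\varepsilon_0$ ensures $\nabla^2h_i\succeq-\rho I$ and $\nabla^2(h_1+h_2)\succeq I$ away from the origin.

For $\nu\ge1$, points of $U_\nu$ and of the adjacent inner transition region satisfy $\|\xi\|\le\exp(-\varepsilon_\nu^{-3})$. Hence, near the origin,

$$\frac{|h_i(\xi)|}{\|\xi\|^2}+\frac{\|\nabla h_i(\xi)\|}{\|\xi\|}+\|\nabla^2h_i(\xi)\|\le K\log\frac1{\|\xi\|}.$$

Thus $h_i\in C^1$ and $\nabla h_i(0)=0$. Integrating the Hessian bound along segments shows that $\nabla h_i$ has local modulus of continuity $O(r\log(1/r))$. This proves (i). The inequalities expressing weak convexity of $h_i$ and strong convexity of the sum hold on segments avoiding the origin, and by continuity on all segments. This proves weak convexity and (ii).

Finally, fix a consistent scheme and a neighborhood $U$. Choose $\nu$ so large that Lemma 5.1 applies to $\varepsilon_\nu$ and $U_\nu\subset U$. Multiplying the orbits of that lemma by $r_\nu$ gives orbits for $(H_{1,\nu},H_{2,\nu})$ whose proximal points lie in the interior of $U_\nu$. There $\nabla h_i=\nabla H_{i,\nu}$. By (2.2), they are also orbits for $(h_1,h_2)$, which proves (iii). ∎

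### 5.3. Comparison with existing results

The divergence examples known to us concern particular methods. Those in [6, 11, 16] show that certain parameter restrictions cannot be relaxed. Wang, Yin, and Zeng [18] give an example on which ADMM fails for every penalty parameter, but it contains the term $-|x|$, which is not weakly convex. Theorem 4.2 excludes every scheme of the form (2.3) under an arbitrarily small deficit in the moduli. Theorem 5.1 also shows that Lipschitz continuity of the gradient in the small-step results of [8, 16] cannot be replaced by local Hölder continuity, even when the objective is strongly convex.

The study of all splitting schemes at once goes back to Ryu [14]; see also [10, 12]. Those works treat monotone or convex terms with one evaluation per term, and their obstructions disappear when more memory or different parameters are allowed. The obstruction here survives any finite increase in memory or evaluations. It does not conflict with methods whose parameters tend to zero, such as [4], or with results that assume further regularity of the pair, such as [19].

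Some of our ingredients are familiar. Linear drift of the DRSM on infeasible problems is classical. Its slow rotation for nearly parallel subspaces, studied in [2], suggested the quadratic part of $H_i^\varepsilon$. The vector field in (5.4) is a Liénard oscillator.

## 6. Convergence with a stopping test

The problems above can still be solved by proximal steps if the iteration is allowed to change. We show this with an inexact proximal point method in the sense of [13].

Consider (1.1) with $\beta<\omega$, and write $f,g$ as in (3.2). Fix $0<\lambda<1/\omega$ and a point $x_1$. At stage $\nu\ge1$, apply (1.2) with $\alpha=\frac12$, from any starting point, to the $\rho$-strongly convex functions

$$f_\nu=h_1+\rho\|\cdot-x_\nu\|^2,\qquad g_\nu=h_2+\rho\|\cdot-x_\nu\|^2.$$

By completing the square, each proximal step is one admissible call to $f$ or $g$. Put $u_g=(z_k-y_g)/\lambda$. End the stage and set $x_{\nu+1}=y_f$ as soon as

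$$\|y_f-y_g\|\,\big(1+\|u_g\|+\|x_\nu\|^2\big)\le\nu^{-4}.\tag{6.1}$$

**Theorem 6.1.** *Suppose that (2.1) holds and that $F=f+g$ is convex and has a minimizer. Then every stage is finite, and $x_\nu$ converges to a minimizer.*

*Proof.* The minimizer of $f_\nu+g_\nu$ is $p=\operatorname{prox}_{F/(4\rho)}(x_\nu)$. By (2.1), there is $\bar u\in\partial g_\nu(p)$ with $-\bar u\in\partial f_\nu(p)$. Lemma 2.1 then shows that the stage is finite.

Let $L_i$ be the subspace parallel to the affine hull of $\operatorname{dom}h_i$. Projecting $\bar u$ onto $L_1+L_2$ preserves both inclusions, so we may assume $\bar u\in L_1+L_2$. Fix $\bar x$ in the intersection (2.1). For some $\delta>0$, each $h_i$ is bounded on the points $\bar x+e_i$ with $e_i\in L_i$ and $\|e_i\|\le\delta$. Adding the two subgradient inequalities gives

$$\langle\bar u,e_2-e_1\rangle\le f_\nu(\bar x+e_1)+g_\nu(\bar x+e_2)-\min F\le K(1+\|x_\nu\|^2).$$

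The differences $e_2-e_1$ fill a neighborhood of zero in $L_1+L_2$. Therefore $\|\bar u\|\le K(1+\|x_\nu\|^2)$, with $K$ independent of $\nu$.

At the end of the stage, $u_g\in\partial g_\nu(y_g)$ and $u_f:=(y_g-y_f)/\lambda-u_g\in\partial f_\nu(y_f)$. Strong monotonicity and (6.1) yield

$$\begin{aligned}\rho\|y_f-p\|^2&\le\langle u_f+\bar u,y_f-p\rangle+\langle u_g-\bar u,y_g-p\rangle\\&=\tfrac1\lambda\langle y_g-y_f,y_f-p\rangle+\langle u_g-\bar u,y_g-y_f\rangle\\&\le\nu^{-4}\big(\|y_f-p\|/\lambda+K\big).\end{aligned}$$

Hence $\|x_{\nu+1}-p\|\le K\nu^{-2}$, and Lemma 2.2 applies. ∎

## 7. Conclusions

For two nonsmooth terms described by their moduli, the inequality $\beta\ge\omega$ is exactly what a fixed-coefficient splitting method needs. Apart from the boundary case, the hypothesis of [7] therefore cannot be weakened to convexity of the objective by designing a different iteration of this type. For consistent schemes, strong convexity of the objective, Hölder continuous gradients, and parameters tuned to the instance are still not enough.

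Our notion of solving a class requires bounded states from every starting point, and our coefficients are scalars. We have not treated matrix-valued preconditioners or general randomized schemes. It also remains open whether every scheme, consistent or not, fails on some problem with finite-valued terms.

## References

[1] J. H. Alcantara and A. Takeda, *Douglas–Rachford algorithm for nonmonotone multioperator inclusion problems*, arXiv:2501.02752.

[2] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, *The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle*, J. Approx. Theory, 185 (2014), pp. 63–79.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[4] A. Böhm and S. J. Wright, *Variable smoothing for weakly convex composite functions*, J. Optim. Theory Appl., 188 (2021), pp. 628–649.

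[5] M. N. Dao and H. M. Phan, *Adaptive Douglas–Rachford splitting algorithm for the sum of two operators*, SIAM J. Optim., 29 (2019), pp. 2697–2724.

[6] B. Evens, P. Pas, P. Latafat, and P. Patrinos, *Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity*, arXiv:2305.03605.

[7] K. Guo, D. Han, and X. Yuan, *Convergence analysis of Douglas–Rachford splitting method for "strongly + weakly" convex programming*, SIAM J. Numer. Anal., 55 (2017), pp. 1549–1577.

[8] G. Li and T. K. Pong, *Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems*, Math. Program., 159 (2016), pp. 371–401.

[9] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[10] Y. Malitsky and M. K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, Math. Program., 201 (2023), pp. 231–262.

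[11] T. Möllenhoff, E. Strekalovskiy, M. Moeller, and D. Cremers, *The primal-dual hybrid gradient method for semiconvex splittings*, SIAM J. Imaging Sci., 8 (2015), pp. 827–857.

[12] M. Nilsson, A. Åkerman, and P. Giselsson, *Extending Douglas–Rachford splitting for convex optimization*, arXiv:2511.19637.

[13] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[14] E. K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program., 182 (2020), pp. 233–273.

[15] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[16] A. Themelis and P. Patrinos, *Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results*, SIAM J. Optim., 30 (2020), pp. 149–181.

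[17] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., 38 (2000), pp. 431–446.

[18] Y. Wang, W. Yin, and J. Zeng, *Global convergence of ADMM in nonconvex nonsmooth optimization*, J. Sci. Comput., 78 (2019), pp. 29–63.

[19] *Fixed-parameter ADMM for nonconvex nonsmooth optimization*, preprint, arXiv:2612.33172, 2026.
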